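\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\setS}{\mathcal{S}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setT}{\mathcal{T}}
\newcommand{\setL}{\mathcal{L}}
\DeclareMathOperator{\spn}{span}

\title{Markov Population Potential Games:\\ A Short Proof by Following the Marginal Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When congestion changes where agents go as well as what they earn, it is not obvious that their equilibria can be found by optimization. \citet{liu2026} proved that a finite-horizon Markov population game has a Beckmann-type potential under a symmetry condition on rewards and a cancellation condition on transitions. This paper gives a simpler proof under the same assumptions. The transition condition says that a marginal unit of flow travels exactly as a single agent does. The potential it adds is therefore that agent's expected return, which is the Q-value. The equilibrium property of KKT points then follows by shifting probability between two actions. Neither step needs a backward induction or the value of any multiplier. We also show that this equilibrium property must be restricted to occupied states, and that the restriction disappears when the problem is posed in flow variables. Finally, the a priori error bound of Liu et al.\ reduces to a binomial expansion.
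\end{abstract}

\section{Introduction}

Much of traffic assignment rests on the observation of \citet{beckmann1956} that an equilibrium can be computed by optimizing one function of the flows. The observation extends to agents who each solve a Markov decision process (MDP) with fixed transition probabilities \citep{calderone2017}. In systems such as ride-hailing, however, the transition probabilities themselves depend on the flows, and the conservation constraints become nonlinear.

\citet{liu2026} introduced the \textit{Markov population potential game (MPPG)} for this setting. Their main theorem (Theorem~2 there) gives conditions under which the discounted sum of stage potentials has the discounted Q-values as its derivatives. Its companion (Theorem~3 there) relates the Karush--Kuhn--Tucker (KKT) points of the potential to equilibria. The first is proved by a backward induction on derivatives of the potential. The second is proved separately, by a backward induction that identifies Lagrange multipliers with value functions.

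In this paper, both results come from one observation. Add a little flow to a state-action pair and follow it forward in time. It moves under the current transition matrix, and it also diverts other agents by changing that matrix. The transition condition says that the second effect vanishes to first order. The derivative of the later flows is thus the probability distribution of a single agent started at that pair. Summing rewards against this distribution gives the Q-value by definition, which proves the main theorem. At a KKT point, shifting probability from one action to another cannot raise the potential to first order, which proves the companion.

The main theorem is recovered in full. The companion needs a qualification, because its original proof treats only states of positive mass. We prove it at those states and show by example that the unqualified statement is false. We then give a version in flow variables that holds without any positivity condition.

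Section~\ref{sec:review} discusses earlier work, and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:mppg} states the results, Section~\ref{sec:connect} compares the proofs with existing ones, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:potential} and~\ref{app:kkt} contain the complete proofs of the two theorems and do not depend on the later appendices.

\section{Related work}\label{sec:review}

\subsection{Potentials in population games and mean field games}

For static population games, symmetry of the payoff Jacobian yields a potential \citep{sandholm2001}. For MDP congestion games with exogenous transitions, \citet{calderone2017} obtain equilibria from a potential program by recognizing Q-values in its KKT system; see also \citet{li2019}. \citet{geist2022} give a short proof that the maximizers of a concave potential are the equilibria, again with exogenous transitions. The same restriction on transitions is made in the account of potential games by \citet{guo2026}. In continuous time, \citet{hofer2024} show that minimizers of a mean field control problem are equilibria of an associated game, by letting a small random fraction of the population deviate. They also treat law-dependent dynamics, under an invertibility condition on the drift and with an extra term in the agent's cost.

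\subsection{Sensitivity of Markovian flows}

The policy gradient theorem expresses derivatives of the return through Q-values \citep{sutton1999}. For a nonlinear function of the flows of a fixed MDP, it holds with the gradient of that function as the reward \citep{zhang2020,kumar2022}. This is essentially the exogenous case of Theorem~\ref{thm:potential} below. Population-dependent transitions produce additional terms \citep{meunier2026}, and the sensitivity of the population can be computed by differentiating its dynamics forward in time \citep[e.g.,][]{jamal2026}. It is also well known that a small policy gradient certifies little unless the relevant states are visited \citep{agarwal2021}.

Forward differentiation and first-order comparison along feasible curves are standard tools, and the assumptions and potential used below are those of \citet{liu2026}. Our contribution is the proof obtained by identifying the marginal flow with a single agent, together with the treatment of states of zero mass.

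\section{Preliminaries}\label{sec:prelim}

\subsection{Markov population game}

Let $\setS$ and $\setA$ be finite sets of states and actions. Fix stages $\setT=\{0,\dots,T-1\}$, a discount factor $\gamma\in(0,1]$ and an initial distribution $\mu_0$. Distributions and flows are row vectors, while rewards and values are column vectors. Suppose the population has state-action distribution $z$. An agent who takes action $a$ in state $s$ then receives the expected reward $R(s,a,z)$ and moves to $s'$ with probability $P(s'\mid s,a,z)$. We collect these in a vector $R(z)$ and a matrix $P(z)$, both with rows indexed by $\setS\times\setA$.

A policy $\pi$ specifies a distribution $\pi_t(s,\cdot)$ on $\setA$ for every $t$ and $s$. Let $B_t$ be the matrix whose row $s$ has entry $\pi_t(s,a)$ in column $(s,a)$ for each $a$, and zeros elsewhere. A pair $(\mu,\pi)$ is \textit{feasible}, with \textit{flow} $x=x(\mu,\pi)$, if
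\begin{equation}\label{eq:dynamics}
x_t=\mu_tB_t,\qquad \mu_{t+1}=x_tP(x_t),\qquad t\in\setT .
\end{equation}
State $s$ is \textit{occupied} at stage $t$ if $\mu_t(s)>0$.

\subsection{Values and equilibrium}

Fix a feasible pair. The state-action pair of a single agent who follows $\pi$ is a Markov chain with transition matrices $K_t=P(x_t)B_{t+1}$. The Q-value is the expected discounted return of this chain:
\begin{equation}\label{eq:Q}
Q_t=\sum_{\tau=t}^{T-1}\gamma^{\tau-t}K_t\cdots K_{\tau-1}R(x_\tau),
\end{equation}
where an empty product is the identity. Set $V_t=B_tQ_t$ and $V_T=0$. Splitting off the first term of Eq.~\eqref{eq:Q} gives
\begin{equation}\label{eq:bellman}
Q_t=R(x_t)+\gamma P(x_t)V_{t+1},
\end{equation}
so these are the value functions used by \citet{liu2026}.

\begin{definition}
A feasible pair $(\mu,\pi)$ is an equilibrium if, for every $t\in\setT$ and $s\in\setS$,
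\begin{equation}\label{eq:BR}
\pi_t(s,a)>0\quad\Longrightarrow\quad Q_t(s,a)\ge Q_t(s,b)\quad\text{for all }b\in\setA .
\end{equation}
\end{definition}

\section{Markov population potential game}\label{sec:mppg}

We begin with the regularity needed to differentiate with respect to flows.

\begin{assumption}\label{ass:smooth}
$R$ and $P$ are continuously differentiable, and $P$ has unit row sums, on an open convex set $U$ containing the stage flows $x_t$ of all feasible pairs.
\end{assumption}

\noindent Let $Z$ be the set of probability vectors in $U$. The remaining assumptions are needed only on $Z$.\footnote{Data that are continuously differentiable only on the closed nonnegative orthant are covered too. Extend them across each face in turn by the standard reflection $f(-u)=3f(u)-2f(2u)$, which preserves row sums.}

The derivative in the definition of an MPPG changes the flow at one stage and lets later flows respond under the unchanged later policies. To make this explicit, fix a feasible pair, a stage $t$ and a row vector $h$. For small $|\alpha|$, define
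\begin{equation}\label{eq:perturb}
x^\alpha_\tau=x_\tau\ \ (\tau<t),\qquad
x^\alpha_t=x_t+\alpha h,\qquad
x^\alpha_{\tau+1}=x^\alpha_\tau P(x^\alpha_\tau)B_{\tau+1}\ \ (\tau\ge t).
\end{equation}
By Assumption~\ref{ass:smooth}, these flows stay in $U$ and are continuously differentiable in $\alpha$.

\begin{definition}
The game is an MPPG if there is a continuously differentiable function $\Phi$ such that, for every feasible pair and all $t$ and $h$,
\begin{equation}\label{eq:MPPG}
\frac{d}{d\alpha}\Phi(x^\alpha)\Big|_{\alpha=0}=\gamma^t\,hQ_t .
\end{equation}
\end{definition}

\noindent When $h$ is the unit vector $e_{s,a}$, this is the condition that \citet{liu2026} write as $\partial\Phi/\partial x_t(s,a)=\gamma^tQ_t(s,a)$. Both sides are linear in $h$, so the two definitions agree.

\subsection{Sufficient conditions for a potential}

Below, $i$ and $j$ denote state-action pairs, and $\partial_i=\partial/\partial z(i)$. The next two conditions are Assumptions~2 and~3 of \citet{liu2026}.

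\begin{assumption}\label{ass:sym}
$\partial_iR(j,z)=\partial_jR(i,z)$ for all $i,j$ and all $z\in Z$.
\end{assumption}

\begin{assumption}\label{ass:trans}
$D(z)=0$ for all $z\in Z$, where $D(z)$ is the matrix with entries
\[
D(z)_{i,s'}=\sum_j z(j)\,\partial_iP(s'\mid j,z).
\]
\end{assumption}

\noindent The entry $D(z)_{i,s'}$ is the net rate at which extra flow at $i$ diverts the existing population to $s'$. We can now state the main theorem.

\begin{theorem}[\citealp{liu2026}, Theorem~2]\label{thm:potential}
Under Assumptions~\ref{ass:smooth}--\ref{ass:trans}, there is a continuously differentiable stage potential $\phi$ on $U$ with $\nabla\phi=R$ on $Z$. For any such $\phi$, the game is an MPPG with potential
\begin{equation}\label{eq:Phi}
\Phi(x)=\sum_{t=0}^{T-1}\gamma^t\phi(x_t).
\end{equation}
\end{theorem}

\begin{proof}
By Assumption~\ref{ass:trans}, the derivative of the flow is carried forward by the single agent's matrices $K_\tau$. Differentiating Eq.~\eqref{eq:Phi} therefore reproduces Eq.~\eqref{eq:Q} term by term. See Appendix~\ref{app:potential}.
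\end{proof}

\subsection{The associated optimization problem}

The potential leads to the following problem, in which $x_t(s,a)$ stands for $\mu_t(s)\pi_t(s,a)$ and the constraints range over all $t,s,a$:
\begin{equation}\label{eq:policyproblem}
\max_{\mu,\pi}\ \Phi(x)\quad\text{s.t.}\quad
\mu_{t+1}=x_tP(x_t),\quad \sum_a\pi_t(s,a)=1,\quad \pi_t(s,a)\ge0 .
\end{equation}

\begin{theorem}[cf.\ \citealp{liu2026}, Theorem~3]\label{thm:kkt}
Under Assumptions~\ref{ass:smooth}--\ref{ass:trans}, every KKT point of Problem~\eqref{eq:policyproblem} satisfies the equilibrium condition~\eqref{eq:BR} at every occupied state. In particular, it is an equilibrium if all states are occupied at all stages.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:potential}, shifting probability from a used action $a$ to an action $b$ changes $\Phi$ at the rate $\gamma^t\mu_t(s)[Q_t(s,b)-Q_t(s,a)]$. At a KKT point this rate cannot be positive. See Appendix~\ref{app:kkt}.
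\end{proof}

\citet{liu2026} state their theorem without mentioning occupied states, and set aside the states of zero mass in its proof. To settle what happens at those states, consider the same problem in flow variables:
\begin{equation}\label{eq:flowproblem}
\max_{x\ge0}\ \Phi(x)\quad\text{s.t.}\quad
\sum_ax_0(s,a)=\mu_0(s),\quad
\sum_ax_{t+1}(s,a)=[x_tP(x_t)](s),
\end{equation}
for all $s$ and $0\le t\le T-2$. The following proposition, proved in Appendix~\ref{app:empty}, describes the KKT points of both problems exactly.

\begin{proposition}\label{prop:empty}
Suppose Assumptions~\ref{ass:smooth}--\ref{ass:trans} hold.
\begin{enumerate}
\item[(i)] A feasible pair is a KKT point of Problem~\eqref{eq:policyproblem} if and only if Condition~\eqref{eq:BR} holds at every occupied state.
\item[(ii)] A flow is a KKT point of Problem~\eqref{eq:flowproblem} if and only if it is the flow of an equilibrium.
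\end{enumerate}
\end{proposition}

\begin{remark}
The restriction to occupied states in Theorem~\ref{thm:kkt} cannot be removed, even if the policy may be altered at the other states. Let $\setS=\setA=\{0,1\}$, $T=2$ and $\gamma=1$. All agents start in state $0$, action $a$ leads to state $a$, and $R(s,a)=s(2a-1)$. Nothing depends on the flow, so all three assumptions hold.

The policy that always plays $0$ occupies only state $0$. There we have $Q_1(0,\cdot)=0$ and $Q_0(0,0)=0>-1=Q_0(0,1)$, so this policy gives a KKT point by Proposition~\ref{prop:empty}(i). Every equilibrium, however, plays $1$ in state $1$ at the last stage. It therefore has $Q_0(0,1)=1>0=Q_0(0,0)$ and sends all agents to state $1$. Hence no equilibrium has the same flow as this KKT point.
\end{remark}

\subsection{Approximation bound}

Without Assumption~\ref{ass:trans}, the same calculation measures how far the marginal flow departs from a single agent. Write $\spn(v)=\max v-\min v$. Let $\theta$, $L_P$ and $\Delta r$ be constants such that, at every feasible stage flow $z$,
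\[
\tfrac12\|P(\cdot\mid i,z)-P(\cdot\mid j,z)\|_1\le\theta,\qquad
|\partial_iP(s'\mid j,z)|\le L_P,\qquad
\spn(R(z))\le\Delta r
\]
for all $i,j,s'$. The constants with these names in \citet{liu2026} qualify; for $\Delta r$, this is because $R$ is an average of their immediate reward. Appendix~\ref{app:bound} proves their a priori bound in the following form.

\begin{proposition}[\citealp{liu2026}, Proposition~2]\label{prop:bound}
Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:sym} hold, and let $(\mu,\pi)$ be a KKT point of Problem~\eqref{eq:policyproblem}. If $x_t(s,a)>0$ and $x_t(s,b)>0$, then
\[
|Q_t(s,a)-Q_t(s,b)|\le\Delta r\,
\min\left\{\sum_{k=0}^{T-1}(\gamma\theta)^k,\
\sum_{k=1}^{T-1}\gamma^k\left[(\theta+|\setS|L_P)^k-\theta^k\right]\right\}.
\]
\end{proposition}

\section{Connection to other proofs}\label{sec:connect}

Our proof of Theorem~\ref{thm:potential} and that of \citet[Appendix~B]{liu2026} use the same cancellation in the product rule. They differ in the quantity that is propagated. Their induction carries derivatives of the remaining potential backward, converting at each stage between flows and state distributions and between $Q$ and $V$. We carry the perturbation forward. Its equation involves no reward, value or potential, and it is already the equation of the chain that defines $Q$.

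The larger saving is in the consequences. Their proof of the KKT theorem (Appendix~D there) rescales the constraints, expands the stationarity equations in $\mu$ and $\pi$, and identifies two families of multipliers by a new induction. Here that theorem is Eq.~\eqref{eq:MPPG} for one choice of $h$. Their proof of the a priori bound (Appendix~F there) solves two further recursions and rearranges a double sum. Here the difference of $k$-th powers appears directly, on expanding a product of $k$ matrices.

The short argument of \citet{geist2022} does not apply as it stands. It compares flows along line segments, which are feasible when the conservation constraints are linear. The curves in Eq.~\eqref{eq:perturb} follow the nonlinear dynamics, so we need neither a convex feasible set nor a concave potential.

\section{Conclusions}\label{sec:conclusion}

Under the transition condition of \citet{liu2026}, a marginal unit of flow moves like a single agent. Their potential theorem follows from this fact and the definition of the Q-value, and their KKT theorem follows from the potential theorem. When some states may be empty, the choice of variables matters. The KKT points in flow variables are exactly the equilibrium flows, whereas a KKT point in policy variables can avoid a profitable state because its policy there is poor.

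\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2021)]{agarwal2021}
A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan.
On the theory of policy gradient methods: Optimality, approximation, and distribution shift.
\emph{Journal of Machine Learning Research}, 22, 2021. arXiv:1908.00261.

\bibitem[Beckmann et~al.(1956)]{beckmann1956}
M.~Beckmann, C.~B. McGuire, and C.~B. Winsten.
\emph{Studies in the Economics of Transportation}. Yale University Press, 1956.

\bibitem[Calderone and Sastry(2017)]{calderone2017}
D.~Calderone and S.~S. Sastry.
Markov decision process routing games.
In \emph{International Conference on Cyber-Physical Systems}, pages 273--279, 2017.

\bibitem[Geist et~al.(2022)]{geist2022}
M.~Geist, J.~P\'erolat, M.~Lauri\`ere, R.~Elie, S.~Perrin, O.~Bachem, R.~Munos, and O.~Pietquin.
Concave utility reinforcement learning: The mean-field game viewpoint.
In \emph{AAMAS}, 2022. arXiv:2106.03787.

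\bibitem[Guo and Lauri\`ere(2026)]{guo2026}
X.~Guo and M.~Lauri\`ere.
Optimization frameworks \& learning algorithms for discrete-time mean field games.
arXiv:2611.01754, 2026.

\bibitem[H\"ofer and Soner(2024)]{hofer2024}
F.~H\"ofer and H.~M. Soner.
Optimal control and potential games in the mean field.
arXiv:2408.00733, 2024.

\bibitem[Jamal et~al.(2026)]{jamal2026}
A.~Jamal, S.~Mekkaoui, Y.~Hafsi, and H.~Pham.
Randomized transport maps for model-free policy-gradient mean-field control.
arXiv:2610.11619, 2026.

\bibitem[Kumar et~al.(2022)]{kumar2022}
N.~Kumar, K.~Wang, K.~Levy, and S.~Mannor.
Policy gradient for reinforcement learning with general utilities.
arXiv:2210.00991, 2022.

\bibitem[Li et~al.(2019)]{li2019}
S.~H.~Q. Li, Y.~Yu, D.~Calderone, L.~Ratliff, and B.~A\c{c}{\i}kme\c{s}e.
Tolling for constraint satisfaction in Markov decision process congestion games.
arXiv:1903.00747, 2019.

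\bibitem[Liu et~al.(2026)]{liu2026}
X.~Liu, K.~Zhang, and R.~Yao.
Markov population potential game: An alternative framework for Markovian traffic assignment.
arXiv:2611.15482, 2026.

\bibitem[Meunier et~al.(2026)]{meunier2026}
M.~Meunier, H.~Pham, and C.~Reisinger.
Model-free policy gradient for discrete-time mean-field control.
arXiv:2601.11217, 2026.

\bibitem[Sandholm(2001)]{sandholm2001}
W.~H. Sandholm.
Potential games with continuous player sets.
\emph{Journal of Economic Theory}, 97(1):81--108, 2001.

\bibitem[Sutton et~al.(1999)]{sutton1999}
R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour.
Policy gradient methods for reinforcement learning with function approximation.
In \emph{Advances in Neural Information Processing Systems 12}, 1999.

\bibitem[Zhang et~al.(2020)]{zhang2020}
J.~Zhang, A.~Koppel, A.~S. Bedi, C.~Szepesv\'ari, and M.~Wang.
Variational policy gradient method for reinforcement learning with general utilities.
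arXiv:2007.02151, 2020.

\end{thebibliography}

\appendix
\section*{Appendix}

Throughout, a dot denotes $d/d\alpha$ at $\alpha=0$.

\section{Proof of Theorem~\ref{thm:potential}}\label{app:potential}

The stage potential is the usual line integral. Fix $c\in Z$, write $z_u=c+u(z-c)$, and set $\phi(z)=\int_0^1(z-c)R(z_u)\,du$. This function is continuously differentiable on $U$. For $z\in Z$ we have $z_u\in Z$, so Assumption~\ref{ass:sym} gives
\begin{align*}
\partial_i\phi(z)&=\int_0^1\Big[R(i,z_u)+u\sum_j(z-c)(j)\,\partial_iR(j,z_u)\Big]du\\
&=\int_0^1\frac{d}{du}\big[uR(i,z_u)\big]\,du=R(i,z).
\end{align*}
If the symmetry holds on a larger convex subset of $U$, so does this identity.

By the product rule, the derivative of $z\mapsto zP(z)$ in a direction $w$ is $w(P(z)+D(z))$. Differentiating Eq.~\eqref{eq:perturb} and applying Assumption~\ref{ass:trans} thus gives, for $\tau\ge t$,
\begin{equation}\label{eq:marginal}
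\dot x_{\tau+1}=\dot x_\tau\big(P(x_\tau)+D(x_\tau)\big)B_{\tau+1}=\dot x_\tau K_\tau .
\end{equation}
Since $\dot x_t=h$ and the earlier flows do not move,
\[
\dot\Phi=\sum_{\tau=t}^{T-1}\gamma^\tau\,\dot x_\tau R(x_\tau)
=\sum_{\tau=t}^{T-1}\gamma^\tau\,hK_t\cdots K_{\tau-1}R(x_\tau)
=\gamma^t\,hQ_t ,
\]
where the last equality is the definition~\eqref{eq:Q}. \qed

\section{Proof of Theorem~\ref{thm:kkt}}\label{app:kkt}

Recall that a feasible point of a problem $\max\{f: g=0,\ q\ge0\}$ is a KKT point if some Lagrangian $\setL=f+\nu\cdot g+\eta\cdot q$, with $\eta\ge0$, satisfies $\nabla\setL=0$ and $\eta\cdot q=0$ there. Along any differentiable feasible curve starting at that point, $f\le\setL$ with equality at the start. Hence
\begin{equation}\label{eq:curve}
\dot f\le\dot\setL=0 .
\end{equation}

Now let $(\mu,\pi)$ be a KKT point with $\mu_t(s)>0$ and $\pi_t(s,a)>0$, and let $b\in\setA$. Move probability $\alpha\in[0,\pi_t(s,a)]$ from $a$ to $b$ in $\pi_t(s,\cdot)$, and recompute $\mu$ from Eq.~\eqref{eq:dynamics}. This is a differentiable feasible curve. Its flow is given by Eq.~\eqref{eq:perturb} with $h=\mu_t(s)(e_{s,b}-e_{s,a})$. By Eq.~\eqref{eq:curve} and Theorem~\ref{thm:potential},
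\[
0\ge\dot\Phi=\gamma^t\mu_t(s)\big[Q_t(s,b)-Q_t(s,a)\big],
\]
which is Condition~\eqref{eq:BR}. \qed

\section{Proof of Proposition~\ref{prop:empty}}\label{app:empty}

The ``only if'' part of (i) is Theorem~\ref{thm:kkt}. For that of (ii), let $x$ be a KKT point of Problem~\eqref{eq:flowproblem}. Set $\mu_{t+1}=x_tP(x_t)$, and set $\pi_t(s,a)=x_t(s,a)/\mu_t(s)$ at occupied states. By Eq.~\eqref{eq:Q}, $Q_t$ depends only on $x$ and on the policies after stage $t$. For $t=T-1,\dots,0$ in turn, we can therefore let $\pi_t(s,\cdot)$ select a maximizer of $Q_t(s,\cdot)$ at each unoccupied state. The resulting pair is feasible, has flow $x$, and satisfies Condition~\eqref{eq:BR} at unoccupied states. At occupied states the argument of Appendix~\ref{app:kkt} applies unchanged, because the flows $x^\alpha$ used there are feasible for Problem~\eqref{eq:flowproblem}.

For the ``if'' parts we exhibit multipliers. Fix the given pair and treat its $Q$ and $V$ as constants. Condition~\eqref{eq:BR} at $(t,s)$ says that $V_t(s)-Q_t(s,a)\ge0$, with equality when $\pi_t(s,a)>0$. This provides the signs and complementarity below, so only stationarity needs checking. Define
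\[
\Lambda(y)=\Phi(y)+\sum_{t\in\setT}\gamma^{t+1}y_tP(y_t)V_{t+1}.
\]
By Assumption~\ref{ass:trans} and Eq.~\eqref{eq:bellman}, the ordinary gradient of $\Lambda$ in $y_t$ at $y=x$ is $\gamma^tQ_t$. Write every equality constraint as its right side minus its left side.

For (ii), give the balance constraint of state $s$ at stage $t$ the multiplier $\gamma^tV_t(s)$. Give $y_t(s,a)\ge0$ the multiplier $\gamma^t[V_t(s)-Q_t(s,a)]$. Up to a constant, the Lagrangian is $\Lambda(y)-\sum_t\gamma^ty_tQ_t$, which is stationary at $x$.

For (i), call the variables $(m,\sigma)$, with $m_0=\mu_0$. Give the three families of constraints in Problem~\eqref{eq:policyproblem} the multipliers
\[
\gamma^{t+1}V_{t+1},\qquad \gamma^t\mu_t(s)V_t(s),\qquad \gamma^t\mu_t(s)[V_t(s)-Q_t(s,a)].
\]
The last of these vanishes at unoccupied states. Up to a constant, the Lagrangian is
\[
\Lambda(x(m,\sigma))-\sum_{t=1}^{T-1}\gamma^tm_tV_t-\sum_{t,s,a}\gamma^t\mu_t(s)Q_t(s,a)\sigma_t(s,a).
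\]
At $(\mu,\pi)$, the derivative of the first term in $\sigma_t(s,a)$ is $\gamma^t\mu_t(s)Q_t(s,a)$. Its derivative in $m_t(s)$, for $1\le t\le T-1$, is $\gamma^t\sum_a\pi_t(s,a)Q_t(s,a)=\gamma^tV_t(s)$. The other two terms cancel these derivatives, and $m_T$ does not appear. \qed

\section{Proof of Proposition~\ref{prop:bound}}\label{app:bound}

The construction of $\phi$ and the first equality in Eq.~\eqref{eq:marginal} do not use Assumption~\ref{ass:trans}. Hence $\dot\Phi=\gamma^th\widetilde Q_t$, where $\widetilde Q_t$ is given by Eq.~\eqref{eq:Q} with each $K_\tau$ replaced by $K_\tau+E_\tau$, and $E_\tau=D(x_\tau)B_{\tau+1}$. The shift in Appendix~\ref{app:kkt} can be made from $a$ to $b$ and from $b$ to $a$. Thus $\widetilde Q_t(s,a)=\widetilde Q_t(s,b)$, and so
\[
|Q_t(s,a)-Q_t(s,b)|\le\min\{\spn(Q_t),\ \spn(\widetilde Q_t-Q_t)\}.
\]

We use Dobrushin's classical inequality: if the rows of $M$ have equal sums and pairwise $\ell_1$-distances at most $2\kappa$, then $\spn(Mv)\le\kappa\spn(v)$. To verify it, shift $v$ by a constant so that $\|v\|_\infty=\spn(v)/2$, and multiply by the difference of two rows. It applies to $P(x_\tau)$ with $\kappa=\theta$. It applies to $D(x_\tau)$ with $\kappa=|\setS|L_P$, since each row has sum zero and $\ell_1$-norm at most $|\setS|L_P$. The averaging matrix $B_{\tau+1}$ does not increase spans. Hence $K_\tau$ and $E_\tau$ multiply spans by at most $\theta$ and $|\setS|L_P$, respectively.

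The term of $Q_t$ with $\tau=t+k$ therefore has span at most $(\gamma\theta)^k\Delta r$. In the corresponding term of $\widetilde Q_t-Q_t$, expand the $k$ factors $K+E$. The product containing no $E$ cancels, and the others have total span at most
\[
\gamma^k\Delta r\sum_{n=1}^k\binom kn(|\setS|L_P)^n\theta^{k-n}
=\gamma^k\Delta r\left[(\theta+|\setS|L_P)^k-\theta^k\right].
\]
Summing over $k\le T-1$ gives both bounds. \qed

\end{document}
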